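# How Many Validation Losses Does the Success Rate Need?

Claude

*Autonomous unpublished manuscript*

## Lower Bounds for Loss-Based Evaluation of Side-Channel Attacks

**Abstract.** Effective perceived information (EPI) was proposed to evaluate the success rate (SR) of a side-channel attack from a validation loss. We determine how far this approach can go when cross-entropy is replaced by any $k$ single-trace losses, fixed in advance and known exactly. We consider an $n$-bit key XORed with a uniform plaintext, write $q=2^n$, and study worst-case guarantees.

For calibrated models, fewer than $\sqrt q-1$ losses cannot determine the number of attack traces within any finite factor. With $q-1\le k\le q^{O(1)}$ losses, the best factor is $\Theta(n)$, and a constant factor requires $2^{\Omega(n^2)}$ losses. For linear leakage the best factor is $\Theta(n^2/\log k)$ throughout $q\le k\le 2^{n^2}$.

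Uncalibrated models are much harder. When log-probability differences are integers of absolute value at most 129, $O(q)$ losses determine the guessing entropy exactly. To determine the SR within a fixed error of at most $0.4$, however, $2^{\Omega(\sqrt q)}$ losses are necessary and $2^{O(n\sqrt q)}$ suffice.

**Keywords:** Side-channel analysis · Success rate · Perceived information · Validation loss · Lower bounds

## 1 Introduction

### 1.1 Background

**Evaluating an attack without running it.** A profiled attack adds up a model's log-probabilities over many traces and ranks the key candidates. Its SR and guessing entropy (GE) can be measured by repeating the attack, but doing so at every training epoch is expensive. One would prefer to read them from averages over a validation set. Common machine-learning metrics can be misleading for this purpose [PHJ+19].

**Loss-based metrics.** Perceived information (PI) [RSV+11] is the label entropy minus the cross-entropy (CE) [MDP20]. Ito, Ueno, and Homma [IUH22] observed that a softmax temperature changes PI without changing the attack. They defined EPI by optimizing the temperature, and conjectured that it can replace mutual information in the SR bound of de Chérisey et al. [dCGRP19]. They later proved such a bound for latent perceived information (LPI), and gave conditions under which EPI provides one [IUH25]. Other approaches use a ratio of cross-entropies [ZZN+20], or a Gaussian approximation from the means and covariances of the scores [Riv08].

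**The remaining question.** These works examine particular metrics. The broader problem raised in [IUH22] is how validation metrics relate to GE and SR. Could a better loss, or a moderate list of losses, settle it? We know of no earlier lower bound that applies to all choices of losses.

### 1.2 Our contribution

We allow any $k$ single-trace losses and any computation on their exact expectations. Let $N$ be the number of traces needed for an SR of $0.9$. Our results are as follows.

| Models | Number of losses | Best worst-case guarantee |
|---|---|---|
| Calibrated | $k<\sqrt q-1$ | No finite factor for $N$ |
| Calibrated | $k\le q-1$ | Factor $\Omega(\sqrt{q/k})$ for $N$ |
| Calibrated | $q-1\le k\le q^{O(1)}$ | Factor $\Theta(n)$ for $N$ |
| Calibrated, linear leakage | $q\le k\le2^{n^2}$ | Factor $\Theta(n^2/\log k)$ for $N$ |
| Arbitrary, integer margins in $[-129,129]$ | $O(q)$ suffice | Exact GE |
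| Arbitrary, integer margins in $[-129,129]$ | $2^{\Omega(\sqrt q)}$ necessary, $2^{O(n\sqrt q)}$ sufficient | SR within a fixed $\varepsilon\le0.4$ |

Here a margin is the log-probability of the true label minus that of another label.

The calibrated lower bounds use the true posterior as the model, so neither training nor recalibration removes them. For an AES key byte, any 14 losses agree on two devices of which one yields the key in five traces and the other never determines it.

**Earlier techniques.** Our tools come from communication complexity.

- The projection argument in Section 3 is a form of the spectral method for approximate rank.
- Section 4.2 is closest to the subspace intersection bounds of Sherstov and Storozhenko [SS24], who also use univariate dual objects for matrix rank. We prove the version we need directly.
- Section 5 uses Sherstov's pattern matrices [She11] for set disjointness [Raz03], and the approximate inclusion–exclusion of Linial and Nisan [LN90].

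Our contribution is the construction of attack instances from these tools and the resulting tight bounds. Elicitation complexity [FK21] asks a related question, but counts the coordinates of a loss minimizer.

**Scope.** The hard instances are constructed, and we make no claim that measured devices resemble them. Theorems 1 and 4 are uninformative at $n=8$ because of their constants, whereas Theorem 2 applies there. We do not cover losses selected adaptively, or losses computed on batches of traces such as the ranking loss [ZBD+21]. We do cover the temperature optimization in EPI. Our results hold whether or not the SR–EPI conjecture does.

### 1.3 Paper organization

Section 2 fixes the setting. Section 3 shows how to make the losses of two instances agree. Sections 4 and 5 treat calibrated and uncalibrated models, respectively. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

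Let $G=\mathbb F_2^n$ and $q=2^n$. Addition in $G$ is XOR, and $\log$ has base 2. For real functions on a finite set, $\langle f,g\rangle$ is the uniform average of $fg$, and $\|f\|^2=\langle f,f\rangle$. Densities are relative to the uniform distribution. We write $\mu(f)$ for the expectation of $f$ under $\mu$, and $f^\pm$ for the positive and negative parts of $f$.

### 2.2 Attack and evaluation metrics

The key $K$ and the plaintexts are independent and uniform on $G$. The label for plaintext $T$ is $Z=K+T$. This covers $\mathrm{Sbox}(K+T)$ for a bijective S-box, by renaming the labels.

A *device* is a channel from $Z$ to a trace $X$, used independently for each trace. A *model* outputs a distribution $r(\cdot\mid X)$ on $G$ with $r(Z\mid X)>0$ almost surely. Other labels may have zero or tied probabilities. An *instance* is a device together with a model.

The *margins* of a trace are
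$$\theta(d)=\log r(Z\mid X)-\log r(Z+d\mid X),\qquad d\in G.$$
The margin vectors $\theta_1,\theta_2,\dots$ of successive traces are independent and identically distributed. As in [IUH22], ties count against the attacker:
$$\mathrm{rank}_m=1+\#\Big\{d\ne0:\sum_{j=1}^m\theta_j(d)\le0\Big\}.\tag{1}$$
We put
$$\mathrm{SR}_m=\Pr(\mathrm{rank}_m=1),\qquad \mathrm{GE}_m=\mathbb E\,\mathrm{rank}_m,\qquad N=\min\{m\ge1:\mathrm{SR}_m\ge0.9\},$$
with $N=\infty$ if no such $m$ exists.

A model is *calibrated* if $r(z\mid X)=\Pr(Z=z\mid r(\cdot\mid X))$ for all $z$. The true posterior is calibrated.

### 2.3 Validation losses

**Definition 1 (Loss).** A *loss* is a measurable real function $\ell(\pi,z)$ of a distribution $\pi$ on $G$ and a label $z$ with $\pi(z)>0$. Its *value* on an instance is $\mathbb E\,\ell(r(\cdot\mid X),Z)$.

CE and accuracy are values of single losses. The confusion matrix, which determines precision and recall, consists of $q^2$ values.

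PI is $n-\mathrm{CE}(r)$. EPI is its supremum over the normalized powers $r^\beta$, $\beta>0$. LPI is the mutual information between $Z$ and the model's features. No function of a calibrated output has smaller CE than that output. Hence, for the true posterior, all three metrics equal $I(Z;X)$.

**Definition 2 (Best factor).** For a list of $k$ losses, take the supremum of $N/N'$ over pairs of calibrated instances with the same $k$ values, reading $\infty/\infty$ as 1. Let $\Gamma_{\rm cal}(k)$ be the infimum of this quantity over all lists.

An estimate computed from $k$ values that always lies in $[N/\Gamma,N]$ must have $\Gamma\ge\Gamma_{\rm cal}(k)$.

### 2.4 Linear devices

A *linear device* draws a random subspace $V\le G$ independently of $Z$, and leaks $X=(V,Z+V)$. Thus it reveals randomly chosen parities of $Z$. Random probing is a special case.

We always pair a linear device with its true posterior, which is uniform on $Z+V$. Restricting Definition 2 to these instances gives $\Gamma_{\rm lin}(k)\le\Gamma_{\rm cal}(k)$.

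The value of a loss on a linear device is $\mathbb E\,\lambda(V)$, where
$$\lambda(V)=\frac1q\sum_z\ell\big(\mathrm{Unif}(z+V),z\big).\tag{2}$$
With $R_m=V_1\cap\dots\cap V_m$, Equation (1) gives
$$\mathrm{SR}_m=\Pr(R_m=\{0\}),\qquad \mathrm{GE}_m=\sum_{d\in G}\Pr(d\in V)^m.\tag{3}$$
Any distinguisher succeeds with probability at most $(1+\mathrm{SR}_m)/2$. Thus another tie-breaking rule would change only the constants in our lower bounds for these devices.

## 3 Making the losses agree

We will build a random pair of distributions that each fixed function barely distinguishes. A small correction then makes any $k$ expectations agree exactly.

**Lemma 1.** *Let $(\mu_w,\nu_w)$ be distributions on a finite set $\Omega$, indexed by a random $w$ with finite range. Suppose that every $\lambda:\Omega\to\mathbb R$ satisfies*
$$\mathbb E_w\big(\mu_w(\lambda)-\nu_w(\lambda)\big)^2\le\eta\|\lambda\|^2.$$
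*For any $\lambda_1,\dots,\lambda_k$, there are an index $w$, a number $0\le\gamma\le\sqrt{k\eta}/2$, and distributions $\mu',\nu'$ such that*
$$\mu=\frac{\mu_w+\gamma\mu'}{1+\gamma},\qquad \nu=\frac{\nu_w+\gamma\nu'}{1+\gamma}$$
*satisfy $\mu(\lambda_i)=\nu(\lambda_i)$ for all $i$.*

*Proof.* Subtract from each $\lambda_i$ its uniform average. Let $\phi_1,\dots,\phi_s$, with $s\le k$, be an orthonormal basis of the resulting span. Let $g_w$ be the density of $\mu_w-\nu_w$, and put $e_w=\sum_i\langle g_w,\phi_i\rangle\phi_i$.

By assumption $\mathbb E_w\|e_w\|^2\le k\eta$. Fix $w$ with $\|e_w\|^2\le k\eta$. Since $e_w$ has average zero, $e_w^+$ and $e_w^-$ have a common average $\gamma\le\|e_w\|/2$.

Give $\mu'$ and $\nu'$ the densities $e_w^-/\gamma$ and $e_w^+/\gamma$, choosing them arbitrarily if $\gamma=0$. Then $(1+\gamma)(\mu-\nu)$ has density $g_w-e_w$. This function is orthogonal to the constants and to every $\phi_i$, hence to every $\lambda_i$. □

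## 4 Calibrated models

### 4.1 Basic concept

Consider a device that reveals all of $Z$ with probability $1/2$ and nothing otherwise. Compare it with a device that reveals $a\cdot Z$ for a uniform known $a\in G$. Both have $\mathrm{GE}_m=1+(q-1)2^{-m}$. Yet the first has $N=4$, while the second needs at least $n$ traces.

Mutual information distinguishes these two devices. To defeat every list of losses, we match higher moments as well and hide the difference inside a random subspace.

### 4.2 Lower bound for any number of losses

For a distribution $\alpha$ on $u\times u$ binary matrices, write $\hat\alpha(Y)=\mathbb E_{A\sim\alpha}(-1)^{\mathrm{tr}(AY)}$.

**Lemma 2.** *For integers $u\ge1$ and $t\ge0$, there are distributions $\alpha_0,\alpha_1$ on $\mathbb F_2^{u\times u}$ such that:*

1. *$\alpha_0$ gives an invertible matrix with probability at least $0.06$;*
2. *$\alpha_1$ is supported on matrices of rank at most $t$;*
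3. *$\hat\alpha_0(Y)-\hat\alpha_1(Y)$ is zero if $\operatorname{rank}Y\le t$, and always has absolute value at most 1.*

*Proof.* Let $\rho_j$ be the law of a sum of $j$ independent matrices $ab^{\mathsf T}$, where $a,b\in\mathbb F_2^u$ are independent and uniform. It is supported on rank at most $j$, and $\hat\rho_j(Y)=2^{-j\operatorname{rank}Y}$. Let $\rho_\infty$ be uniform, so that $\hat\rho_\infty(Y)=\mathbf 1[Y=0]$. Define
$$P(x)=\prod_{i=1}^t\frac{x-2^{-i}}{1-2^{-i}}=\sum_{j=0}^tc_jx^j.$$
We have $\sum_jc_j=1$ and
$$\sum_j|c_j|\le\prod_{i\ge1}\frac{1+2^{-i}}{1-2^{-i}}<8.3.$$
Thus $C=\sum_jc_j^+=1+\sum_jc_j^-$ lies in $[1,4.7]$. Set
$$\alpha_0=\frac1C\Big(\rho_\infty+\sum_jc_j^-\rho_j\Big),\qquad \alpha_1=\frac1C\sum_jc_j^+\rho_j.$$

A uniform matrix is invertible with probability $\prod_{i=1}^u(1-2^{-i})>0.288$, which proves the first claim. The second is immediate. For the third,
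$$C\big(\hat\alpha_0(Y)-\hat\alpha_1(Y)\big)=\mathbf 1[Y=0]-P(2^{-\operatorname{rank}Y}).$$
This vanishes for ranks $0,\dots,t$. For larger ranks, every factor of $P$ has absolute value at most 1. □

**Theorem 1.** *Let $n\ge8$, $k\ge1$, and $0<p\le1$. For any $k$ losses, there are two linear devices with the same $k$ values such that, for all $m\ge1$,*
$$\mathrm{SR}_m^{\rm fast}\ge1-2e^{-mp/50},\qquad \mathrm{SR}_m^{\rm slow}\le\frac{12\,mp\,(n+\log k)}{n^2}.$$
*In particular, $\Gamma_{\rm lin}(k)=\Omega\big(n^2/(n+\log k)\big)$.*

The parameter $p$ shows that the gap persists when the leakage is weak and both attacks need many traces.

*Proof.* Put $u=\lfloor n/4\rfloor$ and $t=\lceil4\log k/n\rceil$, and take $\alpha_0,\alpha_1$ from Lemma 2.

**Hiding the two distributions.** Let $\Omega=\mathbb F_2^{u\times n}$. Choose a uniform $n\times u$ matrix $U$ of rank $u$, and write $\operatorname{col}U$ for its column space. The linear map $M\mapsto MU$ from $\Omega$ to $\mathbb F_2^{u\times u}$ is onto. Define $\mu_U$ by drawing $A\sim\alpha_0$ and then a uniform $M$ with $MU=A$. Define $\nu_U$ in the same way from $\alpha_1$.

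For $\lambda:\Omega\to\mathbb R$ and $B\in\mathbb F_2^{n\times u}$, let $\hat\lambda(B)$ be the uniform average of $\lambda(M)(-1)^{\mathrm{tr}(MB)}$. Fourier inversion gives
$$\mu_U(\lambda)-\nu_U(\lambda)=\sum_Y\big(\hat\alpha_0(Y)-\hat\alpha_1(Y)\big)\hat\lambda(UY).\tag{4}$$

Fix a rank $s$. At most $2^{2us}$ matrices $Y$ have rank $s$. The map $Y\mapsto UY$ sends them bijectively to the rank-$s$ matrices whose columns lie in $\operatorname{col}U$. A fixed $s$-dimensional space lies in $\operatorname{col}U$ with probability
$$\prod_{i<s}\frac{2^u-2^i}{2^n-2^i}\le2^{-(n-u)s}.$$
The Cauchy–Schwarz inequality and Parseval's identity therefore give
$$\mathbb E_U\Big(\sum_{\operatorname{rank}Y=s}|\hat\lambda(UY)|\Big)^2\le2^{(3u-n)s}\|\lambda\|^2\le2^{-ns/4}\|\lambda\|^2.$$

Only ranks $s>t$ contribute to (4), with coefficients at most 1 in absolute value. By the triangle inequality in $L^2$, the hypothesis of Lemma 1 holds with
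$$\sqrt\eta=\sum_{s>t}2^{-ns/8}\le2\cdot2^{-n(t+1)/8}.$$

Apply that lemma to the functions $M\mapsto\lambda_i(\ker M)$ given by (2). Since $k\le2^{nt/4}$, we obtain $U,\mu,\nu$ with $\gamma\le2^{-n/8}\le1/2$. In particular,
$$\mu(MU\text{ is invertible})\ge\frac{0.06}{1.5}=\frac1{25},\qquad \nu(\operatorname{rank}MU>t)\le\gamma.$$

**The devices.** Both devices choose
$$V=\begin{cases}G&\text{with probability }1-p,\\ \operatorname{col}U&\text{with probability }p/2,\\ \ker M&\text{with probability }p/2.\end{cases}$$
The fast device draws $M$ from $\mu$, and the slow device draws it from $\nu$. Their $k$ values agree by Lemma 1.

If $MU$ is invertible, then $\ker M\cap\operatorname{col}U=\{0\}$. The fast attack therefore succeeds once it has seen one such $M$ and one trace with $V=\operatorname{col}U$. Its failure probability is at most $(1-p/50)^m+(1-p/2)^m\le 2e^{-mp/50}$.

For the slow device, only traces of the third kind can reduce $R_m\cap\operatorname{col}U$. Each lowers its dimension by at most $\operatorname{rank}MU$, and success requires a total reduction of $u$. Markov's inequality gives
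$$\mathrm{SR}_m^{\rm slow}\le\frac{mp}{2u}(t+\gamma u).$$
Finally, $\gamma u\le2$, $t+2\le4(n+\log k)/n$, and $2u\ge n/3$. These give the stated bound. □

**Corollary 1.** *After replacing $k$ by $k+q+n$ in the bound of Theorem 1, the two devices can also be given the same mutual information, PI, EPI, and LPI, and the same $\mathrm{GE}_m$ for every $m$.*

*Proof.* Add the $q-1$ losses $\mathbf 1[\pi(z+d)>0]$, for $d\ne0$, and the $n+1$ losses $\mathbf 1[|\operatorname{supp}\pi|=2^i]$. The former determine GE by (3). The latter determine $I(Z;X)=n-\mathbb E\dim V$. □

### 4.3 Fewer losses than key candidates

For short lists, hiding a single direction gives a larger gap. We use Forster's theorem [For02]: a real matrix with the strict sign pattern $\big((-1)^{a\cdot d}\big)_{a,d\in G}$ has rank at least $\sqrt q$.

**Theorem 2.** *Fix any $k\ge1$ losses.*

1. *If $k<\sqrt q-1$, two linear devices with the same values have $N\le5$ and $N=\infty$, respectively.*
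2. *If $k\le q-1$, two linear devices with the same values have $N\le9$ and $N\ge1.8\sqrt{(q-1)/k}$, respectively.*

*Proof.* For $d\ne0$ and a distribution of $a\in G$, consider the device that chooses $V=\{0,d\}$ or $V=a^\perp$, each with probability $1/2$. Success requires a trace of the second kind with $a\cdot d=1$. One such trace and one of the first kind suffice. Let $\lambda(a)\in\mathbb R^k$ collect the values (2) at $a^\perp$.

For the first claim, suppose that for every $d\ne0$ the sets
$$\{\lambda(a):a\cdot d=0\}\quad\text{and}\quad\{\lambda(a):a\cdot d=1\}$$
have disjoint convex hulls. Choose an affine function $f_d$ that is positive on the first set and negative on the second, and let $f_0=1$. The matrix $(f_d(\lambda(a)))$ has rank at most $k+1<\sqrt q$, contradicting Forster's theorem.

Thus, for some $d$, a distribution on $\{a\cdot d=1\}$ and one on $\{a\cdot d=0\}$ have the same mean of $\lambda$. The first device fails with probability at most $2^{1-m}$, and the second always fails.

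For the second claim, let $\mu_d$ and $\nu_d$ be uniform on $\{a\cdot d=1\}$ and $\{a\cdot d=0\}$. For a real function $f$, the difference $\mu_d(f)-\nu_d(f)$ is $-2$ times its Fourier coefficient at $d$. By Parseval's identity, Lemma 1 applies to a uniform $d\ne0$ with $\eta=4/(q-1)$. It gives $\gamma\le\sqrt{k/(q-1)}\le1$.

The first device fails with probability at most $2^{-m}+(3/4)^m$, which is below $0.1$ at $m=9$. The second succeeds with probability at most $m\gamma/2$. □

### 4.4 Matching upper bounds

The first part below is the standard Bhattacharyya argument. We include it to show that Theorem 1 is tight.

**Theorem 3.** *We have $\Gamma_{\rm cal}(q-1)\le2n+8$. For integers $1\le t\le n$, we also have $\Gamma_{\rm lin}(2^{tn})\le12\lceil n/t\rceil$.*

*Proof.* **Calibrated models.** Replace the trace by the model's output. This preserves the attack and makes the model the true posterior.

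For $d\ne0$, let $B_d$ be the value of the loss $\sqrt{\pi(z+d)/\pi(z)}$. It is the Bhattacharyya coefficient between the laws of $(T,X)$ under two keys that differ by $d$. Put $B=\max_{d\ne0}B_d$. Then
$$\tfrac14B^{2m}\le1-\mathrm{SR}_m\le qB^m.$$
The upper bound follows from a union bound and Markov's inequality applied to $2^{-\sum_j\theta_j(d)/2}$. For the lower bound, pair the keys along a maximizing $d$. Within a pair, the laws $P,Q$ of the $m$ observations force an average error of at least
$$\tfrac12\int\min(P,Q)\ge\tfrac14\Big(\int\sqrt{PQ}\Big)^2=\tfrac14B^{2m}.$$

If $B=1$, then $N=\infty$. Otherwise, with $H=\max\{1,1/\ln(1/B)\}$, these bounds give
$$0.45H\le N\le(0.7n+3.4)H.$$
The ratio of the two sides is at most $2n+8$.

**Linear devices.** For each nonzero subspace $W$ of dimension at most $t$, use the loss $\mathbf 1[z+W\subseteq\operatorname{supp}\pi]$. There are fewer than $2^{tn}$ such subspaces.

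The values determine $\Pr(W\subseteq R_m)=\Pr(W\subseteq V)^m$. By Möbius inversion on the subspaces of $W$, they determine the law of $R_m\cap W$. They therefore determine
$$N^*=\max_W\min\{m\ge1:\Pr(R_m\cap W=\{0\})\ge0.9\}.$$

Clearly $N\ge N^*$. If $N^*$ is finite, collect traces in rounds of $N^*$. At the start of a round, choose a subspace $W$ of the current intersection $R$, of dimension $\min\{t,\dim R\}$. With conditional probability at least $0.9$, the new intersection meets $W$ trivially, and its dimension drops by at least $\dim W$.

At most $\lceil n/t\rceil$ such successful rounds are needed. The expected number of rounds is thus at most $\lceil n/t\rceil/0.9$. Markov's inequality gives $N\le12\lceil n/t\rceil N^*$. □

Combining Theorems 1 and 3, with $t=\lfloor\log k/n\rfloor$ in the linear case, yields the following.

**Corollary 2.** *For every fixed $c\ge1$, $\Gamma_{\rm cal}(k)=\Theta(n)$ when $q-1\le k\le q^c$. Moreover, $\Gamma_{\rm lin}(k)=\Theta(n^2/\log k)$ when $q\le k\le2^{n^2}$.*

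## 5 Uncalibrated models

### 5.1 A doubly exponential lower bound

Without calibration, the margins can encode set disjointness on a constant fraction of the key candidates. We first recall a known consequence of the approximate degree of OR [NS94, BIVW16], with its dependence on the error.

**Lemma 3.** *Let $b\ge1$, $0<\delta<1$, and $D=\lfloor\sqrt{\delta b}/2\rfloor$. There are distributions $\alpha_0,\alpha_1$ on $\{0,1\}^b$ that agree on every set of at most $D$ coordinates and satisfy $\alpha_0(y\ne0)\le\delta$ and $\alpha_1(y=0)\le\delta$.*

*Proof.* We use the following inequality from [NS94]. If a polynomial $Q$ maps $\{0,\dots,b\}$ into an interval of length $h$, and $|Q'|\ge\delta$ somewhere on $[0,b]$, then $\deg Q\ge\sqrt{\delta b/(\delta+h)}$.

Let $\varepsilon$ be the least uniform error in approximating OR by a polynomial of degree at most $D$. Suppose $2\varepsilon<1-\delta$. Averaging a best approximation over coordinate permutations gives a univariate $Q$ of degree at most $D$. Its values on $\{0,\dots,b\}$ lie in $[-1/2,3/2]$, and $Q(1)-Q(0)>\delta$. Hence $D\ge\sqrt{\delta b/3}$, a contradiction.

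By linear programming duality, there is a function $\psi$ orthogonal to all polynomials of degree at most $D$, with
$$\sum_y|\psi(y)|=1,\qquad\sum_y\psi(y)\,\mathrm{OR}(y)=\varepsilon\ge\frac{1-\delta}2.$$
Take $\alpha_1=2\psi^+$ and $\alpha_0=2\psi^-$. □

**Theorem 4.** *Let $J\ge1$ be an integer, and suppose that*
$$1\le k\le(320J)^{-2}\,2^{\sqrt{q/J}/102}.$$
*There is a device such that, for any $k$ losses, two models have the same $k$ values and the same CE at every temperature, while*
$$\mathrm{SR}_m^{\rm fast}\ge0.9\quad\text{for all }m\ge24,$$
$$\mathrm{SR}_m^{\rm slow}\le\max\{e^{-m/5},\,0.05\}\quad\text{for all }1\le m\le2^{J+4}.$$
*Their margins are integers of absolute value at most $2^{J+6}+1$.*

In particular, the models have the same PI and EPI. For a 32-bit target and $J=32$, no list of $2^{86}$ losses can always distinguish $N\le24$ from $N>2^{36}$.

*Proof.* The hypothesis implies $q\ge8$. Put $b=q/4-1\ge q/8$ and $\delta=1/(320J)$, and take $D,\alpha_0,\alpha_1$ from Lemma 3.

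**Two families of sets.** Name $4b$ distinct nonzero elements of $G$ as $e(i,a,v)$, where $1\le i\le b$ and $a,v\in\{0,1\}$. For $x=(x_{i,a})\in\Omega=\{0,1\}^{2b}$ and $w=(a_i,v_i)_{i\le b}$, define
$$A_x=\{e(i,a,x_{i,a}):i\le b,\ a\in\{0,1\}\},\qquad B_w=\{e(i,a_i,v_i):i\le b\}.$$
Let $y_i=\mathbf 1[x_{i,a_i}=v_i]$. Then $A_x$ meets $B_w$ exactly when $y\ne0$.

Define $\mu_w$ by drawing $y\sim\alpha_0$ and then a uniform $x$ that gives this $y$. Define $\nu_w$ similarly from $\alpha_1$.

For $S\subseteq\{1,\dots,b\}$, let $c_S$ be the difference between the means of $(-1)^{\sum_{i\in S}y_i}$ under $\alpha_0$ and $\alpha_1$. Thus $|c_S|\le2$, and $c_S=0$ for $|S|\le D$. With $\hat\lambda$ denoting the Fourier coefficients on $\Omega$,
$$\mu_w(\lambda)-\nu_w(\lambda)=\sum_{|S|>D}c_S\,(-1)^{|S|+\sum_{i\in S}v_i}\,\hat\lambda\big(\{(i,a_i):i\in S\}\big).$$

Choose $w$ uniformly and square this expression. Averaging over the $v_i$ removes the cross terms. Averaging over the $a_i$ selects each Fourier coefficient of order $s$ with probability at most $2^{-s}$. Lemma 1 therefore applies with $\eta=4\cdot2^{-(D+1)}$.

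Since $D+1>\sqrt{q/J}/102$, the lemma gives $\gamma\le\delta$ for any $k$ functions on $\Omega$. The resulting $w,\mu,\nu$ satisfy
$$\mu(A_x\cap B_w\ne\emptyset)\le2\delta,\qquad\nu(A_x\cap B_w=\emptyset)\le2\delta.\tag{5}$$

**The device and the models.** The device outputs $Z$ and an independent uniform number in $[0,1]$. A model uses this number to draw a vector $\theta$ with $\theta(0)=0$. It outputs $r(z\mid X)\propto2^{-\theta(z+Z)}$, so that $\theta$ is its margin vector. For $d\ne0$, the margins are chosen as follows.

- For $j=1,\dots,J$, a trace has *type $j$* with probability $2^{-j-1}$. The model draws $x$ and sets $\theta(d)=1-2^{j+4}\,\mathbf 1[d\in A_x]$.
- With the remaining probability, which exceeds $1/2$, a trace has *type 0*. The model sets $\theta(d)=1+2^{J+6}\,\mathbf 1[d\notin B_w]$.

The fast model draws $x$ from $\mu$, and the slow model draws it from $\nu$.

For each loss, the total contribution of types $1,\dots,J$ is the expectation of a function of $x$ that does not depend on $w$. We apply Lemma 1 to these $k$ functions. Type 0 contributes equally to both models, so all $k$ values agree.

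Moreover, $|A_x|=2b$ for every $x$. The multiset of margins therefore depends only on the type, and the two models have the same CE at every temperature.

**The fast model.** By Hoeffding's inequality, at least $m/4$ traces have type 0, except with probability at most $e^{-m/8}$. In that event, every nonzero $d\notin B_w$ has total margin at least
$$m+\frac m4\,2^{J+6}-m\,2^{J+4}>0.$$

Charge $2^{j+4}$ for each trace of type $j\ge1$ whose set $A_x$ meets $B_w$. Every $d\in B_w$ has total margin at least $m$ minus the total charge. By (5), the expected total charge is at most
$$m\sum_{j=1}^J2^{-j-1}\cdot2^{j+4}\cdot2\delta=0.05\,m.$$
Markov's inequality gives $\mathrm{SR}_m\ge0.95-e^{-m/8}$, which is at least $0.9$ for $m\ge24$.

**The slow model.** Given $m\le2^{J+4}$, take the least $j\ge1$ with $2^{j+4}\ge m$. Each trace adds at most 1 to the margin of any $d\in B_w$. Hence one trace of type $j$ whose set meets $B_w$ causes failure.

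By (5), each trace has this property with probability at least $2^{-j-1}(1-2\delta)$. If $j=1$, this is at least $1/5$, so $\mathrm{SR}_m\le e^{-m/5}$. If $j>1$, then $2^{j+3}<m$ and the probability is at least $3/m$. Thus $\mathrm{SR}_m\le e^{-3}<0.05$. □

### 5.2 Upper bounds for GE and SR

**Theorem 5.** *Let $q\ge4$, and consider instances whose margins at nonzero $d$ lie in a known set $\Lambda$ of $L$ real numbers.*

1. *A list of $(q-1)L$ losses determines $\mathrm{GE}_m$ exactly for all $m$.*
2. *For $0<\varepsilon<1$, a list of at most $(qL)^D$ losses determines $\mathrm{SR}_m$ within $\varepsilon$ for all $m$, where $D=\lceil\frac12\sqrt q\,\ln(2/\varepsilon)\rceil$.*

*Proof.* Let $D\le q-1$. For each set $S$ of $D$ nonzero elements and each vector in $\Lambda^S$, use the indicator that the margins on $S$ equal that vector. This gives $\binom{q-1}{D}L^D$ losses.

Their values determine the joint law of any $D$ margins. By independence, they determine the joint law of the corresponding sums over $m$ traces. Expanding (1), we see that they determine $\mathbb E\,P(\mathrm{rank}_m)$ for every polynomial $P$ of degree at most $D$.

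The case $D=1$ proves the first claim. For the second, if $D\ge q-1$, the full law of the margins determines the SR exactly and uses at most $L^{q-1}$ losses. Otherwise let $T_D$ be the Chebyshev polynomial, and put
$$P(s)=\frac{T_D\big((q+2-2s)/(q-2)\big)}{T_D\big(q/(q-2)\big)}.$$
Then $P(1)=1$. For $2\le s\le q$, the numerator has absolute value at most 1. The denominator is at least
$$\frac12\left(\frac{\sqrt{q-1}+1}{\sqrt{q-1}-1}\right)^D\ge\frac12e^{2D/\sqrt q}\ge\frac1\varepsilon.$$
Hence $|\mathbb E\,P(\mathrm{rank}_m)-\mathrm{SR}_m|\le\varepsilon$. □

**Corollary 3.** *Fix $0<\varepsilon\le0.4$, and consider instances with integer margins in $[-129,129]$. The least number $k$ of losses that determines $\mathrm{SR}_m$ within $\varepsilon$ for all $m$ satisfies*
$$\Omega(\sqrt q)\le\log k\le O(n\sqrt q).$$
*The lower bound already holds at $m=24$. In contrast, $O(q)$ losses determine the entire GE curve.*

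*Proof.* Theorem 4 with $J=1$ gives two instances with equal values whose success rates at $m=24$ differ by at least $0.85>2\varepsilon$. Theorem 5 gives the upper bounds. □

## 6 Conclusion

We bounded what any fixed list of single-trace validation losses can reveal about an attack with XOR key mixing. For calibrated models, $q-1$ losses determine the number of traces within a factor $O(n)$, and polynomially many more improve only the constant. For uncalibrated models with bounded integer margins, GE needs only linearly many losses in $q$, whereas SR needs $2^{\Omega(\sqrt q)}$. A cheap and accurate SR guarantee must therefore restrict the leakage or the model further, choose its losses adaptively, or combine several traces in one loss.

Our upper bound matching the $n^2/\log k$ trade-off for superpolynomial $k$ covers only linear devices. A factor $O(n)$ also remains between the exponents in Corollary 3.
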